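# THE WORST-CASE CONTENT–CLOSURE FRONTIER OF WIDE WHITENED WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model with linear latent dynamics needs features that are predictable and whose predictions stay in their own span. Recent work measures the conflict between these requirements by a *content–closure gap* and shows that it can be positive. We determine how large it can be, for exactly whitened encoders on a finite-dimensional Koopman-invariant space. Let $S_d$ be the predictable content available to $d$ unconstrained features, and allow a closure cost of $rS_d$ for a fixed $r\in(0,1]$. As $d\to\infty$, the fraction of content that can be retained in the worst case converges to

$$\min\{\,2\sqrt r-r,\ (1+r)/2\,\}.$$

A finite Markov chain that scrolls a row of random tiles holds every encoder to this fraction, up to an arbitrarily small error, at every width. A budgeted Arnoldi construction reaches it asymptotically for every operator. We also prove a square-root law at finite width. Complex-valued encoders can always retain the fraction $\sqrt r$, which is sharp at $d=1$. For $d\ge2$, real encoders of width $d-1$ or $d$ can retain $\sqrt r/16$.

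## 1 INTRODUCTION

An end-to-end world model chooses the features that it is asked to predict. Anonymous (2027) analyze this choice through two quantities. *Predictable content* is the variance of the next features explained by the present state. *Closure cost* is the part of that content which a linear function of the present features cannot express. The leading singular functions of the Koopman operator maximize content, but they may be far from closed.

The content forfeited under a closure budget is the content–closure gap, which You et al. (2026) call the spectral tax. Anonymous (2027) show that it can be positive with a one-coordinate example. You et al. (2026) analyze a Jordan block, where a $d$-coordinate encoder loses at most one unit of content out of $d$. These examples do not say whether a wide encoder can lose most of its content, or how much it is always able to keep.

We answer both questions. Write

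$$\varphi(r)=\min\Big\{2\sqrt r-r,\ \frac{1+r}{2}\Big\},\qquad 0\le r\le1. \tag{1}$$

The first branch is the smaller one for $r\le1/9$, and the second for $r\ge1/9$. Throughout, encoders are exactly whitened, the observable space is finite-dimensional and invariant, and the closure budget is $rS_d$. We make three contributions:

- We construct finite Markov chains with $d$ perfectly predictable features in which no encoder within budget retains more than the fraction $\varphi(r)$, up to an arbitrarily small error. For small $r$, almost all content is lost at every width.
- We prove that every operator admits an encoder retaining the fraction $\varphi(r)-o(1)$ as $d\to\infty$ with $r$ fixed. Hence neither the example nor the guarantee can be improved in this limit.
- We prove that the order $\sqrt r$ is attainable at every budget $r\in(0,1]$. This holds at every width for complex encoders, and at width $d-1$ or $d$ for real encoders when $d\ge2$.

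## 2 RELATED WORK

**Content and closure in world models.** The singular-value bound on content is the variational principle for Markov processes (Wu & Noé, 2020). You et al. (2026) relate the scalar frontier to a real pseudospectral radius, obtain fractional-power laws for Jordan blocks, and show that the gap vanishes for self-adjoint operators. Anonymous (2027) use the frontier in their account of predictability bias. To our knowledge, its worst case over operators has not been determined.

**Nearly invariant Koopman subspaces.** Haseli & Cortés (2021) and Shah & Cortés (2026) prune a dictionary until it meets an invariance tolerance. Their guarantees control the prediction error on the remaining subspace. We fix the width and ask how much content must be attainable.

**Tools from operator theory and control.** Our example builds on the obstruction to nearly invariant finite-dimensional subspaces for the unilateral shift (Halmos, 1968), and on its Hilbert–Schmidt form through self-commutators (Voiculescu, 1980). We adapt it to a finite stochastic operator that is far from hyponormal. Our construction combines the iteration of Arnoldi (1951) with an adaptive multiplier, in the spirit of approachability (Blackwell, 1956). For one complex coordinate, the order $\sqrt r$ follows from standard resolvent estimates (Trefethen & Embree, 2005). We obtain the sharp constant and extend the bound to all widths. The real case uses the conformal-mapping argument of Tannenbaum (1980) for gain margins.

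## 3 WHEN PREDICTABLE CONTENT CANNOT BE CLOSED

We first recall the frontier. We then give the extremal process, the matching guarantee, and the finite-width bounds. Proofs appear in Appendix A.

### 3.1 The frontier compares content with closure cost

Let $X_t$ be a stationary Markov process with marginal $\mu$ and Koopman operator $(\mathcal Kh)(x)=\mathbb E[h(X_{t+1})\mid X_t=x]$. Fix an invariant subspace of $L_0^2(\mu)$ of finite dimension $n\ge d$. A *white* encoder has mean zero and covariance $I_d$. Its coordinates form an orthonormal $d$-frame $V$ in this subspace, with projection $P=VV^*$. Its content and closure cost are

$$\mathcal C(V)=\|\mathcal KV\|_{\rm HS}^2,\qquad \delta^2(V)=\|(I-P)\mathcal KV\|_{\rm HS}^2 .$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathcal K$ on the subspace. In the notation of Anonymous (2027),

$$S_d=\sum_{i\le d}\sigma_i^2,\qquad C_d(\varepsilon)=\max_{\delta^2(V)\le\varepsilon}\mathcal C(V),\qquad \Pi_d(\varepsilon)=S_d-C_d(\varepsilon).$$

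We assume $S_d>0$ and set $C_d(\varepsilon)=-\infty$ when no frame is feasible. Since $\delta^2\le\mathcal C\le S_d$, budgets above $S_d$ impose no constraint. Scalars are real unless stated otherwise.

### 3.2 A scrolling background can lose almost all of its content

The state is a row of $m+1$ tiles, $X=(X^0,\dots,X^m)$, each taking one of $d+1$ colors. For $0<\eta\le\sigma\le1$, set

$$w_0=\sigma,\qquad w_j=\eta\sqrt{1-j/m}\quad(1\le j\le m). \tag{2}$$

Each transition draws a single uniform variable $U\in[0,1]$. Tile $j$ copies the old tile $j+1$ if $U<w_j$, and otherwise receives an independent uniform color. Thus the row scrolls by one position and a random suffix is redrawn. The uniform distribution is stationary.

**Theorem 1 (A scrolling process limits every encoder).** *Let $d\ge1$, $\sigma\in(0,1]$, $r\in(0,1]$, and $\omega>0$. There are $m$ and $\eta$ for which the scrolling process has $S_d=d\sigma^2$ on all of $L^2_0(\mu)$, and every white $d$-coordinate encoder, real or complex, satisfies*

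$$\boxed{\ \delta^2(V)\le rS_d\quad\Longrightarrow\quad\mathcal C(V)\le(\varphi(r)+\omega)\,S_d.\ } \tag{3}$$

*Encoders with zero closure cost exist.*

For $\sigma=1$, the process has $d$ features that the present state predicts perfectly. Yet a closure cost of $0.01$ per coordinate permits only about $0.19$ of content per coordinate.

The reason is that predicting the leading tile requires the next tile, which requires the one after it. An encoder must cut this sequence somewhere and pays about $\eta^2$ for each cut. The slow taper in (2) prevents it from lowering that price by mixing in tiles from the far end.

### 3.3 No process is asymptotically worse

We state the converse for a general reward $\mathcal C_M(V)=\operatorname{tr}(V^*MV)$ with $M\succeq\mathcal K^*\mathcal K$. The choice $M=\mathcal K^*\mathcal K$ gives content. The choice $M=\mathcal K^*\mathcal K+\lambda S_Y$ adds the supervised target energy of Anonymous (2027), where $S_Y\succeq0$ is their target operator and $\lambda\ge0$.

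**Theorem 2 (The same fraction is attainable up to an additive error).** *Let $\mathcal K$ be any operator on a Euclidean space of dimension at least $d$. Let $M\succeq\mathcal K^*\mathcal K$ have eigenvalues $s_1\ge s_2\ge\cdots$, and put $S=\sum_{i\le d}s_i$. For $r\in(0,1]$ with $\varphi(r)S>10\sqrt{s_1S}$, the construction of Section 4 returns a $d$-frame with*

$$\boxed{\ \delta^2(V)\le rS,\qquad \mathcal C_M(V)\ge\varphi(r)S-10\sqrt{s_1S}.\ } \tag{4}$$

For the content of a Markov process, $s_1\le1$, so the error is at most $10/\sqrt d$ per coordinate. The error can still be comparable to $S_d$ when a few singular values dominate. Treating those directions separately gives a limit with no assumption on the spectrum.

**Corollary 3 (The worst-case gap).** *For each fixed $r\in(0,1]$,*

$$\lim_{d\to\infty}\ \sup_{\mathcal K}\ \frac{\Pi_d(rS_d)}{S_d}=\begin{cases}(1-\sqrt r)^2,& r\le1/9,\\[2pt] (1-r)/2,& r\ge1/9.\end{cases} \tag{5}$$

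*The supremum may range over all nonzero real square matrices of size at least $d$, or only over those arising as centered Koopman operators of finite stationary Markov chains.*

The function $\varphi$ also says when a closure budget can reverse a predictive advantage. Take a finite-state background with $d$ unit singular values. Take an independent task factor, uniform on at least $d+1$ values, that persists with probability $p$ and is otherwise redrawn. Task-only encoders then have content $dp^2$ and zero closure cost.

Impose the budget $rd$. If $p^2>\varphi(r)$, Theorem 1 gives a background for which task-only encoders have more content than every feasible background-only encoder. If $p^2<\varphi(r)-10/\sqrt d$, Theorem 2 excludes such a background. This comparison concerns single-factor encoders.

### 3.4 A square-root law holds at finite width

Theorem 2 says nothing about narrow encoders or very small budgets. A different argument covers these cases. Let $C_d^{\mathbb C}$ denote the frontier for complex-valued frames.

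**Theorem 4 (Geometric-mean bounds on content).** *Let $\mathcal K$ be any square matrix of size at least $d$, and let $\varepsilon=rS_d$ with $r\in(0,1]$.*

*(a) For every $d\ge1$,*

$$\boxed{\ C_d^{\mathbb C}(\varepsilon)\ge\sqrt{\varepsilon S_d}.\ } \tag{6}$$

*(b) If $\mathcal K$ is real and $d\ge2$, then*

$$\max\{C_{d-1}(\varepsilon),C_d(\varepsilon)\}\ge\frac{\sqrt{\varepsilon S_d}}{4(1+\sqrt r)^2}\ge\frac{\sqrt{\varepsilon S_d}}{16}. \tag{7}$$

The example of Anonymous (2027, Appendix A.1.2) has $\mathcal Kh_1=0$ and $\mathcal Kh_2=h_1$, so $S_1=1$. A unit vector $ah_1+bh_2$ has content $|b|^2$ and closure cost $|b|^4$. Equality therefore holds in (6) at every budget. For complex encoders, that example is the worst case among all operators and all widths.

Since $\varphi(r)\le2\sqrt r$, Theorem 1 shows that (6) is within a factor of two of optimal at each width. Some freedom in the width is necessary in (7). For a direct sum of planar quarter-turns, every real subspace of odd dimension has closure cost at least one.

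## 4 A BUDGETED ARNOLDI CONSTRUCTION

The construction adds one feature at a time and then examines the part of its prediction that lies outside the current span. It can *continue*, taking that residual as the next feature and paying no closure cost. It can instead *restart* from the best remaining direction and pay for the abandoned residual. A reserve of unspent budget determines the choice.

Rescale $M$ by $1/s_1$ and $\mathcal K$ by $1/\sqrt{s_1}$, so that $s_1=1$. Define

$$u=\sqrt r,\qquad \Lambda=2u\sqrt S,\qquad r'=r-\frac{\Lambda u+1}{S},\qquad \tilde t_0=u. \tag{8}$$

Let $x_1$ be a top unit eigenvector of $M$, and let $P_i$ project onto $\operatorname{span}(x_1,\dots,x_i)$. For $i=1,\dots,d$:

1. Raise the reserve to $t_i=\min\{1,\ \tilde t_{i-1}+r's_i/\Lambda\}$, and compute $h_i=\|(I-P_i)\mathcal Kx_i\|^2$.
2. If $t_i>2/3$ or $h_i\le\min\{t_i,1/2\}\,s_i$, restart. Set $a_i=h_i$, and let $x_{i+1}$ maximize $x^*Mx$ over unit vectors orthogonal to $x_1,\dots,x_i$.
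3. Otherwise continue. Set $a_i=0$ and $x_{i+1}=(I-P_i)\mathcal Kx_i/\sqrt{h_i}$.
4. Lower the reserve to $\tilde t_i=t_i-a_i/\Lambda$.

At $i=d$ the decision is recorded but $x_{d+1}$ is not formed. The output is $V=(x_1,\dots,x_d)$.

## 5 LIMITATIONS

Our results concern population quantities for exactly whitened encoders and uncontrolled dynamics. They do not describe what gradient training finds, and they imply no bound on planning success. The construction needs access to the operator, and the extremal chain has $(d+1)^{m+1}$ states.

We have not optimized the additive error in Theorem 2, which is uninformative for $d\le100$. At a fixed width $d\ge2$, Theorems 1 and 4 determine the worst case only up to a constant factor, allowing one fewer coordinate in the real case.

## 6 CONCLUSION

For wide whitened encoders, a relative closure budget $r$ secures the fraction $\varphi(r)$ of the available predictable content, and in general no more. When the budget is small, the worst process is a long, slowly tapered delay line. Above $r=1/9$, two tiles suffice. Additional width does not remove the conflict between content and closure: for complex encoders it improves the worst-case fraction by at most a factor of two.

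## REFERENCES

Anonymous. Representation selection in end-to-end feature-predictive world models. Under review at *ICLR*, 2027.

W. E. Arnoldi. The principle of minimized iterations in the solution of the matrix eigenvalue problem. *Quarterly of Applied Mathematics*, 9, 1951.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

P. R. Halmos. Quasitriangular operators. *Acta Scientiarum Mathematicarum (Szeged)*, 29, 1968.

M. Haseli and J. Cortés. Generalizing dynamic mode decomposition: Balancing accuracy and expressiveness in Koopman approximations. *arXiv:2108.03712*, 2021.

D. Shah and J. Cortés. Subspace pruning via principal vectors for accurate Koopman-based approximations. *arXiv:2605.13135*, 2026.

A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32, 1980.

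L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

D. Voiculescu. A note on quasitriangularity and trace-class self-commutators. *Acta Scientiarum Mathematicarum (Szeged)*, 42, 1980.

H. Wu and F. Noé. Variational approach for learning Markov processes from time series data. *Journal of Nonlinear Science*, 30, 2020.

H. You, Y. Zhang, M. Ran, Z. Yang, Z. Zhang, W. Xue, J. Song, X. Tian, and Y. Guo. A control theory of predictability in latent world models. *arXiv:2607.10362*, 2026.

## A ASSUMPTIONS AND PROOFS

All spaces are finite-dimensional, and singular values beyond the dimension are zero. Content and closure cost depend only on the span of a frame. A subscript on $\delta^2$ names the operator when it is not $\mathcal K$.

### A.1 Extending a frame

**Lemma 1 (Appending coordinates).** *Let $V$ be a $j$-frame with projection $P\ne I$, and let $M\succeq\mathcal K^*\mathcal K$. Let $T$ and $M'$ be the compressions of $\mathcal K$ and $M$ to $\operatorname{ran}(I-P)$. Then $M'\succeq T^*T$, $\lambda_{\max}(M')\ge s_{j+1}$, and $\|T\|\ge\sigma_{2j+1}$. For any frame $W$ in that complement,*

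$$\mathcal C_M([V,W])=\mathcal C_M(V)+\mathcal C_{M'}(W),\qquad \delta^2([V,W])\le\delta^2(V)+\delta_T^2(W).$$

*Proof.* On the complement, $\|Tx\|^2\le\|\mathcal Kx\|^2\le x^*Mx$. The eigenvalue bound is the Courant–Fischer principle. The norm bound holds because $\mathcal K-(I-P)\mathcal K(I-P)$ has rank at most $2j$. The reward is a sum over columns. Appending $W$ can only shorten the residuals of the columns of $V$, and the residuals of the columns of $W$ are their residuals under $T$. □

### A.2 Proof of Theorem 1

**The operator.** Conditional on $U$, a transition from the uniform distribution produces independent uniform tiles, so that distribution is stationary. Let $\mathcal H_j$ be the functions of $(x^0,\dots,x^j)$ with zero average over $x^j$, and let $E_j$ project onto $\mathcal H_j$. Then $L_0^2(\mu)=\bigoplus_{j=0}^m\mathcal H_j$ orthogonally, and $\dim\mathcal H_j=d(d+1)^j$.

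Take $h\in\mathcal H_j$. If $U\ge w_j$, tile $j$ is redrawn and $h$ has conditional mean zero. If $U<w_j$, all of tiles $0,\dots,j$ are copied, because the weights are nonincreasing. Hence $\mathcal K$ vanishes on $\mathcal H_m$, and for $j<m$,

$$(\mathcal Kh)(x)=w_j\,h(x^1,\dots,x^{j+1}).$$

So $\mathcal K$ acts on $\mathcal H_j$ as $w_j$ times an isometry into $\mathcal H_{j+1}$. It follows that $\mathcal K^*\mathcal K=\sum_jw_j^2E_j$ and $S_d=d\sigma^2$. Any $d$-frame in $\mathcal H_m$ has zero closure cost.

**Budgets $r\ge1/9$.** Take $m=1$. Then $\mathcal K^*\mathcal K=\sigma^2E_0$ and $\mathcal K\mathcal K^*\preceq\sigma^2E_1$, so

$$\mathcal C(V)-\delta^2(V)=\|P\mathcal KP\|_{\rm HS}^2\le\operatorname{tr}(P\mathcal K\mathcal K^*)\le d\sigma^2-\mathcal C(V).$$

Thus $\mathcal C(V)\le(1+r)S_d/2$ for every feasible frame.

**Budgets $r<1/9$.** We first show that every $d$-frame satisfies

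$$\delta^2(V)\ge\eta^2\operatorname{tr}(PE_0)-d\eta^2/m. \tag{9}$$

Let $K_0$ be $\mathcal K$ with the weight $w_0$ replaced by $\eta$. Then $\mathcal K=K_0G$, where $G=I+(\sigma/\eta-1)E_0\succeq I$. Put $N=K_0^*K_0=\sum_{j=0}^m\eta^2(1-j/m)E_j$. Since $K_0$ maps each $\mathcal H_{j-1}$ into $\mathcal H_j$,

$$K_0K_0^*\preceq\sum_{j=1}^m\eta^2\Big(1-\frac{j-1}m\Big)E_j\preceq N-\eta^2E_0+\frac{\eta^2}{m}I. \tag{10}$$

Set $\Gamma=V^*G^2V\succeq I_d$ and $W=GV\Gamma^{-1/2}$. Then $W$ is a $d$-frame and $K_0W=\mathcal KV\Gamma^{-1/2}$. As $\Gamma^{-1/2}$ is a contraction,

$$\delta^2(V)\ge\|(I-P)K_0W\|_{\rm HS}^2=\operatorname{tr}(W^*NW)-\|PK_0W\|_{\rm HS}^2\ge\operatorname{tr}(W^*NW)-\operatorname{tr}(PK_0K_0^*). \tag{11}$$

The operator $D=\eta^2I-N$ is positive semidefinite and vanishes on $\mathcal H_0$, so $GDG=D$. Therefore

$$\operatorname{tr}(W^*DW)=\operatorname{tr}(\Gamma^{-1}V^*DV)\le\operatorname{tr}(V^*DV).$$

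Both frames have $d$ columns, so this says $\operatorname{tr}(W^*NW)\ge\operatorname{tr}(PN)$. Substituting this and (10) into (11) proves (9).

Now $\mathcal K^*\mathcal K\preceq\eta^2I+(\sigma^2-\eta^2)E_0$. Together with (9), this gives

$$\mathcal C(V)\le d\eta^2+\Big(\frac{\sigma^2}{\eta^2}-1\Big)\delta^2(V)+\frac{d\sigma^2}{m}.$$

Choose $\eta^2=\sqrt r\,\sigma^2$ and $m\ge1/\omega$. If $\delta^2(V)\le rS_d$, the right side is at most $(2\sqrt r-r+\omega)S_d$. Both arguments apply unchanged to complex frames. □

### A.3 Proof of Theorem 2

Use the normalization and notation of Section 4. Since $\varphi(r)\le\min\{1,2u\}$, the hypothesis gives

$$\sqrt S>10,\qquad u\sqrt S>5. \tag{12}$$

Hence $\Lambda>10$ and $r'S=u^2S(1-2/\sqrt S)-1>0$.

Write $c_i=x_i^*Mx_i$ and $C=\sum_ic_i=\mathcal C_M(V)$. Set $R_1=1$. Let $R_{i+1}$ be $1$ if step $i$ restarts and $0$ otherwise. From $M\succeq\mathcal K^*\mathcal K$ and Lemma 1,

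$$a_i\le h_i\le c_i\le1,\qquad c_i\ge R_is_i. \tag{13}$$

**The budget is respected.** If $t_i\le2/3$, then $a_i\le t_is_i$. In all cases $a_i/t_i\le3/2$, so the reserve stays positive by induction. Summing its updates gives $\sum_ia_i\le\Lambda u+r'S$.

For $i<d$, the squared residual of $\mathcal Kx_i$ outside the final span is at most $a_i$. For $i=d$ it is at most $1$. Thus $\delta^2(V)\le\Lambda u+r'S+1=rS$.

**A one-step inequality.** Let $\nu_i=1/t_i-1\ge0$ and $\bar t_i=\min\{t_i,1/2\}$. Define

$$(b_i,\kappa_i)=\begin{cases}(\bar t_i,\ 1-\bar t_i),&t_i\le2/3,\\ (1-\nu_i,\ 1-\nu_i),&t_i>2/3.\end{cases}$$

We claim that

$$c_i-\nu_ia_i\ge s_i\big[b_i+\kappa_i(R_i-R_{i+1})\big]. \tag{14}$$

If $t_i>2/3$, then $R_{i+1}=1$ and $\nu_i<1/2$. The left side is at least $(1-\nu_i)c_i\ge(1-\nu_i)R_is_i$, as required.

If $t_i\le2/3$, put $\bar\nu=1/\bar t_i-1\ge\max\{1,\nu_i\}$. It suffices to bound $c_i-\bar\nu a_i$. The restart rule and (13) give the following four cases, each of which matches (14).

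| $(R_i,R_{i+1})$ | Lower bound on $c_i-\bar\nu a_i$ |
|---|---|
| $(0,0)$ | $h_i\ge\bar t_is_i$ |
| $(1,0)$ | $s_i$ |
| $(0,1)$ | $(1-\bar\nu)h_i\ge(1-\bar\nu)\bar t_is_i=(2\bar t_i-1)s_i$ |
| $(1,1)$ | $s_i-\bar\nu\,\bar t_is_i=\bar t_is_i$ |

We also have

$$b_i+\nu_ir'\ge\varphi(r'). \tag{15}$$

For $t_i\le1/2$, the left side is $t_i+r'/t_i-r'\ge2\sqrt{r'}-r'$. For $1/2\le t_i\le2/3$, it is $1/2+\nu_ir'$ with $\nu_i\ge1/2$. For $t_i>2/3$, it is $1-\nu_i(1-r')$ with $\nu_i<1/2$. The last two expressions are at least $(1+r')/2$.

**The restart terms nearly telescope.** As a function of $t_i$, the coefficient $\kappa_i$ equals $1-t_i$, $1/2$, and $2-1/t_i$ on the three ranges. It is continuous, $9/4$-Lipschitz, and lies in $[1/2,1]$. Also $|t_i-t_{i-1}|\le1/\Lambda$. With $\beta_i=s_i\kappa_i$, it follows that

$$\beta_i-\beta_{i-1}=s_i(\kappa_i-\kappa_{i-1})-\kappa_{i-1}(s_{i-1}-s_i)\ge-\frac{9s_i}{4\Lambda}-(s_{i-1}-s_i).$$

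Summation by parts and $\sum_iR_is_i\le C$ give

$$\sum_{i=1}^d\beta_i(R_i-R_{i+1})=\beta_1+\sum_{i=2}^dR_i(\beta_i-\beta_{i-1})-\beta_dR_{d+1}\ge-\frac{9C}{4\Lambda}-1. \tag{16}$$

**The reserve controls the multiplier terms.** The function $\Psi(t)=\Lambda(\log t-t)$ is concave and increasing on $(0,1]$, with $\Psi'(t_i)=\Lambda\nu_i$. Concavity gives

$$\Psi(t_i)-\Psi(\tilde t_{i-1})\ge\Lambda\nu_i(t_i-\tilde t_{i-1})=\nu_ir's_i.$$

The equality also holds when the reserve is capped, because then $\nu_i=0$. Next apply $\log(1-x)\ge-x-x^2$, valid on $[0,1/2]$, to $x=a_i/(\Lambda t_i)$:

$$\Psi(\tilde t_i)-\Psi(t_i)\ge-\nu_ia_i-\frac1\Lambda\Big(\frac{a_i}{t_i}\Big)^2.$$

If $t_i\le2/3$, then $(a_i/t_i)^2\le R_{i+1}s_i$. Otherwise $(a_i/t_i)^2\le9c_i/4$.

Associate each $i$ having $R_{i+1}=1$ with the last $j\le i$ having $R_j=1$. This map is injective and $s_i\le s_j$, so $\sum_iR_{i+1}s_i\le\sum_jR_js_j\le C$. Hence $\sum_i(a_i/t_i)^2\le13C/4$.

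Finally, $\Psi(\tilde t_d)-\Psi(u)\le\Psi(1)-\Psi(u)\le\Lambda\log(1/u)$. Summing the increments of $\Psi$ therefore yields

$$\sum_i\nu_ia_i\ge\sum_i\nu_ir's_i-\Lambda\log\frac1u-\frac{13C}{4\Lambda}. \tag{17}$$

**Combining the estimates.** Sum (14) and use (15)–(17):

$$C\ge\varphi(r')S-\Lambda\log\frac1u-1-\frac{11C}{2\Lambda}.$$

We may assume $C\le\varphi(r)S\le2uS$, since otherwise (4) holds. Then $11C/(2\Lambda)\le5.5\sqrt S$. The map $x\mapsto\varphi(x^2)$ is $2$-Lipschitz on $[0,1]$, so (8) and (12) give

$$(\varphi(r)-\varphi(r'))S\le\frac{2(r-r')S}{u}=2\Lambda+\frac2u\le(4u+0.4)\sqrt S.$$

Using also $1\le0.1\sqrt S$, we obtain

$$C\ge\varphi(r)S-\big[4u+2u\log(1/u)+6\big]\sqrt S.$$

The bracket is increasing on $(0,1]$ and equals $10$ at $u=1$. □

### A.4 Proof of Corollary 3

The right side of (5) is $1-\varphi(r)$. By Theorem 1, the supremum over Markov chains is at least this value for every $d$. It remains to bound the gap for an arbitrary matrix.

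Write $S=S_d$ and $L=\lfloor d^{1/4}\rfloor$, and take $d$ large enough that $L\ge2/r$.

**Capturing the large singular values.** Let $\mathcal V_0=\{0\}$, and let $\mathcal V_1$ be spanned by $L^2$ leading right singular vectors. Put

$$\mathcal V_\ell=\mathcal V_1+\mathcal K\mathcal V_1+\dots+\mathcal K^{\ell-1}\mathcal V_1\qquad(1\le\ell\le L).$$

These spaces have dimension at most $L^3\le d/L$. Since $\mathcal K\mathcal V_{\ell-1}\subseteq\mathcal V_\ell$, we have $\delta^2(\mathcal V_\ell)\le\mathcal C(\mathcal V_\ell)-\mathcal C(\mathcal V_{\ell-1})$. The right sides sum to at most $S$, so some $\mathcal V_\ell$ has closure cost at most $S/L$. Denote its projection, dimension, and content by $P$, $j$, and $c$.

**Filling the remaining coordinates.** Let $T$ and $M'$ be the compressions of $\mathcal K$ and $\mathcal K^*\mathcal K$ to its complement. The complement is orthogonal to $\mathcal V_1$, so $\lambda_{\max}(M')\le S/L^2$. Let $S'\le S$ be the sum of the $d-j$ largest eigenvalues of $M'$.

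We have $\mathcal K\mathcal K^*=\mathcal KP\mathcal K^*+\mathcal K(I-P)\mathcal K^*$. The first term has trace $c$, and the second has the same nonzero eigenvalues as $M'$. The sum of the $d$ largest eigenvalues is subadditive, so $S\le c+\frac d{d-j}S'$. Thus $S'\ge(1-1/L)(S-c)$.

There is a $(d-j)$-frame $W$ in the complement with

$$\delta_T^2(W)\le(r-1/L)S,\qquad \mathcal C_{M'}(W)\ge\varphi(r-1/L)S'-10S/L.$$

If the hypothesis of Theorem 2 holds for $T$, $M'$, and the ratio $r-1/L$, that theorem supplies $W$. If it fails, the required reward is nonpositive. In that case take an Arnoldi frame that restarts only on a zero residual. Only its last column can have a residual, so its closure cost is at most $S/L^2\le(r-1/L)S$.

By Lemma 1, the combined $d$-frame has closure cost at most $rS$. Since $\varphi\le1$, its content is at least

$$\big[(1-1/L)\,\varphi(r-1/L)-10/L\big]S.$$

The bracket does not depend on $\mathcal K$ and tends to $\varphi(r)$. □

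### A.5 Proof of Theorem 4

#### A.5.1 Complex encoders

**Lemma 2 (One complex coordinate).** *Let $T$ be a complex square matrix, $M\succeq T^*T$, $0\le s\le\lambda_{\max}(M)$, and $t\in(0,1]$. There is a unit vector $y$ with $y^*My\ge ts$ and $\delta_T^2(y)\le t^2s$.*

*Proof.* If $s=0$, take an eigenvector of $T$. Let $s>0$. We may assume that $T$ is invertible. Indeed, the invertible case applies to $T+\tau I$ and $M+(2\tau\|T\|+\tau^2)I$ for small $\tau>0$, and compactness of the unit sphere lets $\tau\to0$.

For $y\ne0$, the reward and closure cost of its span are

$$c(y)=\frac{y^*My}{\|y\|^2},\qquad e(y)=\frac{\|y\wedge Ty\|^2}{\|y\|^4},$$

where $\|a\wedge b\|^2=\|a\|^2\|b\|^2-|a^*b|^2$. Let $v$ be a top unit eigenvector of $M$, so that $M\succeq svv^*$. Define

$$y(w)=(I-wT)^{-1}v,\qquad \alpha(w)=v^*y(w).$$

Suppose $w\ne0$ is not a pole of $y$, and let $p$ be the component of $y=y(w)$ orthogonal to $v$. Since $wTy=y-v$, the vector $p$ is also the component of $wTy$ orthogonal to $v$. Hence

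$$|w|\,\|y\wedge Ty\|=\|y\wedge v\|=\|p\|\le|w|\,\|Ty\|.$$

This gives $e(y)\le c(y)/\|y\|^2$. Also $c(y)\ge s|\alpha(w)|^2/\|y\|^2$. Therefore

$$|\alpha(w)|\ge1\quad\Longrightarrow\quad s\,e(y(w))\le c(y(w))^2. \tag{18}$$

The rational function $\alpha$ has $\alpha(0)=1$ and $\alpha(\infty)=0$, so it is a branched covering of the Riemann sphere. Lift the real ray $[1,\infty]$ to a path starting at $w=0$. The path is injective, avoids $w=\infty$, and ends at a pole $w_*$ of $\alpha$.

The line spanned by $y(w)$ extends continuously across each pole, where it is the span of the leading Laurent coefficient. So $c$ and $e$ are continuous along the path, and (18) gives $se\le c^2$ on all of it.

At the start of the path, $c\ge s$. At its end, $\|y(w)\|\to\infty$ while $(I-wT)y(w)=v$. The limiting line is thus annihilated by $I-w_*T$, so it has $e=0$. If that line has $c\ge ts$, choose it. Otherwise $c=ts$ somewhere on the path, and there $e\le t^2s$. □

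*Proof of (a).* Put $t=\sqrt r$ and build the frame one column at a time. At step $i$, apply Lemma 2 with $s=\sigma_i^2$ to the compressions of $\mathcal K$ and $\mathcal K^*\mathcal K$ to the complement of the earlier columns. Lemma 1 verifies the hypotheses. It also shows that the final frame has content at least $tS_d=\sqrt{\varepsilon S_d}$ and closure cost at most $t^2S_d=\varepsilon$. □

#### A.5.2 Real encoders

**Lemma 3 (One or two real coordinates).** *Let $T$ be a real square matrix, $0\le\sigma\le\|T\|$, and $t\in(0,1]$. There is a real $k$-frame $W$, with $k\in\{1,2\}$, such that*

$$\delta_T^2(W)\le t^2\sigma^2,\qquad \|TW\|_{\rm HS}^2\ge\frac{k\,t\sigma^2}{2(1+t)^2}.$$

*Proof.* If $\sigma=0$, take an invariant line or plane. Otherwise set $\rho=t\sigma$, and choose real unit vectors with $Tv=\|T\|q$ and $T^*q=\|T\|v$. Let $R_0$ be the largest spectral radius of $T+\tau vq^*$ over $\tau\in[-\rho,\rho]$, and fix $R>R_0$.

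For $|z|>R$, put $g(z)=q^*(zI-T)^{-1}v$. Then

$$\det(zI-T-\tau vq^*)=\det(zI-T)\,(1-\tau g(z)).$$

The left side is nonzero for all $\tau\in[-\rho,\rho]$. Hence $F(\zeta)=\rho\,g(R/\zeta)$ is holomorphic on the unit disk, vanishes at $0$, and omits the real rays $(-\infty,-1]$ and $[1,\infty)$.

The map $x\mapsto2x/(1+x^2)$ sends the disk conformally onto the complement of these rays. So $F=2\psi/(1+\psi^2)$ for a holomorphic self-map $\psi$ of the disk with $\psi(0)=0$. In particular, $F=2\psi+O(\zeta^3)$.

By Cauchy's estimate, the $\zeta^2$ coefficient of $F$ has modulus at most $2$. That coefficient is $\rho\|T\|/R^2$. Letting $R\downarrow R_0$ gives $R_0^2\ge\rho\|T\|/2\ge t\sigma^2/2$.

Choose $\tau$ and an eigenvalue $z$ attaining $R_0$. Let $W$ be a frame for a real invariant line with eigenvalue $z$ if $z$ is real, and for a real invariant plane with eigenvalues $z,\bar z$ otherwise. Then $(T+\tau vq^*)W=WB$ for a $k\times k$ matrix $B$, which gives $\delta_T^2(W)\le\tau^2\le t^2\sigma^2$.

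Moreover, $\|T\|\,\|W^*v\|=\|W^*T^*q\|\le\|TW\|_{\rm HS}$ and $|\tau|\le t\|T\|$. Since $B=W^*TW+\tau(W^*v)(W^*q)^*$, Schur's inequality gives

$$\sqrt k\,R_0\le\|B\|_{\rm HS}\le\|TW\|_{\rm HS}+|\tau|\,\|W^*v\|\le(1+t)\|TW\|_{\rm HS}.$$

Squaring completes the proof. □

*Proof of (b).* Put $t=\sqrt r$ and start from the empty frame. While the current dimension $j$ satisfies $2j+1\le d$, append the frame given by Lemma 3 for the compression of $\mathcal K$ and $\sigma=\sigma_{2j+1}$. Lemma 1 permits this choice.

The final dimension $J$ satisfies $d/2\le J\le\lfloor(d+3)/2\rfloor\le d$. The indices $2j+1$ used are distinct and at most $d$, so the closure cost is at most $t^2S_d=\varepsilon$. A step adding $k$ coordinates has $k\sigma_{2j+1}^2\ge\sum_{i=j}^{j+k-1}\sigma_{2i+1}^2$. The content is therefore at least

$$\frac{t}{2(1+t)^2}\sum_{i=0}^{J-1}\sigma_{2i+1}^2\ge\frac{t\,S_{2J}}{4(1+t)^2}\ge\frac{t\,S_d}{4(1+t)^2}.$$

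Finally, append invariant lines or planes of the successive compressions until the dimension is $d-1$ or $d$. By Lemma 1, this neither raises the closure cost nor lowers the content. □
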